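# Adversarial Regularization Cancels Spectral Bias: An Exponential Separation from Sole Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding an adversarial loss to a supervised loss is often reported to speed up training. We prove that the speed-up can be exponential. A wide ReLU network is trained on a Gaussian single-index model whose direction and smooth monotone link are both unknown. Under sole supervision, gradient descent needs $\epsilon^{-2/3+o(1)}$ iterations in the worst case to reach prediction error $\epsilon$. The complexity stays polynomial with momentum and with every other smooth loss. We then add a logistic discriminator that sees only outputs and labels. With the same network and the same sample, alternating gradient descent reaches error $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ steps, counting those of both players. Convergence is global, the step sizes are constant, the widths are polynomial in $1/\epsilon$, and the sample size is linear in the dimension. The cause is that comparing output densities differentiates the residual, which cancels the spectral bias of the generator.

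## 1 Introduction

Many regression systems are trained on the sum of a pointwise loss and an adversarial loss (Isola et al. 2017; Ledig et al. 2017). Rout (2020) asked whether this is fundamentally faster than sole supervision. He proposed that supervised gradients vanish near the optimum and that the discriminator restores them. His analysis compares two upper bounds for reaching a stationary point, $\mathcal O(1/\epsilon^2)$ and $\mathcal O(1/(\epsilon^2+\epsilon\zeta))$. It assumes that the discriminator's gradient has norm at least $\zeta$ and is aligned with the supervised gradient.

Settling the question requires a lower bound for sole supervision, and a proof that a trained discriminator supplies useful gradients. The latter is not obvious. The discriminator sees neither the inputs nor the pairing of predictions with labels, so it has less information than the supervised loss.

We provide both, and the resulting gap is $\operatorname{poly}(1/\epsilon)$ against $\log(1/\epsilon)$. A gradient step on the hidden biases of a wide ReLU layer integrates the training signal twice. Supervision therefore corrects an error of frequency $k$ at speed $k^{-2}$. The density of the generator's output, however, is the reciprocal of its slope. The discriminator estimates a density ratio and passes back its derivative, so its signal contains the *second derivative* of the residual. The two operations cancel, and all frequencies are learned at a comparable speed.

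Both losses are needed. In our model the output distribution does not depend on the learned direction, which supervision must find. The adversarial term makes the link function fast to learn.

## 2 Related Works

**Adversarial Regularization.** Isola et al. (2017) argued empirically that the pointwise loss handles low frequencies and the discriminator handles high ones. Cao et al. (2026) derive an energy identity that describes how a discriminator reweights residual modes in physics-informed networks. We are not aware of an earlier proof that a trained discriminator turns a polynomial rate into a linear one. We use the optimal discriminator formula of Goodfellow et al. (2014). Our generator loss corresponds to the reverse Kullback–Leibler divergence, as observed by Sønderby et al. (2017).

**Accelerated Gradients.** The spectral bias of ReLU networks was quantified by Basri et al. (2019). It can be reduced by designing a Sobolev loss (Lu, Blanchet, and Ying 2022; Yu, Yang, and Townsend 2023). Here that effect arises from the game itself.

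The mathematically closest work concerns Stein variational gradient descent. There, a kernel that inverts a second-order operator gives exponential convergence (Chewi et al. 2020; Duncan, Nüsken, and Szpruch 2023; Carrillo, Skrzeczkowski, and Warnett 2024). The cancellation of orders is the same as ours. Those results treat continuous-time flows with a known target density and a kernel constructed from it. We have only samples, and the kernel is imposed by the network.

Shallow networks for single-index models were studied by Bietti et al. (2022). Pillaud-Vivien and Schertzer (2025) obtain an exponential rate when the link follows the $L^2$ gradient flow, which has no spectral bias.

**Minimax Optimization.** Global guarantees are known for one-layer generators (Lei et al. 2020; Kontonis, Liu, and Tzamos 2020), for linear discriminators (Balaji et al. 2021), and for games with a two-sided Polyak–Łojasiewicz structure (Patel and Vlatakis-Gkaragkounis 2025). Becker et al. (2023) give local rates for kernel discriminators. Our guarantee is global over a nonparametric class, with a rate that does not deteriorate as the networks and the sample grow.

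## 3 Preliminaries

**Notations.** Let $\Phi$ be the standard normal distribution function, $\sigma$ the logistic sigmoid, and $\mathrm{id}(z)=z$. The derivative of the ReLU $[t]_+$ is taken to be $\mathbf 1\{t>0\}$. Norms and integrals of univariate functions are over $[0,1]$ unless stated otherwise.

We write $\|A\|_{BV}$ for $\sup|A|$ plus the total variation of $A$. This norm is submultiplicative and does not increase under a monotone change of variable. For absolutely continuous $A$ it equals $\|A\|_\infty+\|A'\|_1$.

**Definition 1.** (Smooth monotone links) *For $\Lambda\ge1$, let $\mathcal H_\Lambda$ be the set of increasing bijections $h$ of $[0,1]$ such that $\rho=(h^{-1})'$ has the form $e^{-V}$, with $V\in C^2$ and $|V'|,|V''|\le\Lambda$.*

Every increasing $C^3$ diffeomorphism of $[0,1]$ belongs to some $\mathcal H_\Lambda$. Since $\int\rho=1$, the function $V$ has a zero. Hence $h'=e^{V\circ h}\in[e^{-\Lambda},e^\Lambda]$.

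**Definition 2.** (Green operator) *Let $(GF)(b)=\int(\min(b,z)-bz)F(z)\,dz$.*

The function $GF$ vanishes at both endpoints, and
$$
(GF)'(b)=\int(\mathbf 1\{z>b\}-z)F(z)\,dz,\qquad (GF)''=-F,\qquad \|(GF)'\|_\infty\le\|F\|_1. \tag{1}
$$
The eigenfunctions of $G$ are $\sin(\pi kz)$, with eigenvalues $(\pi k)^{-2}$.

**Problem Setup.** The data follow
$$
x\sim\mathcal N(0,I_d),\qquad y=h(\Phi(\langle u,x\rangle)),
$$
where the unit vector $u$ and the link $h\in\mathcal H_\Lambda$ are unknown. The label density is $\rho$. We write $\hat{\mathbb E}$ for the average over $n$ independent pairs, which are reused at every step.

The generator has parameters $\theta=(w,b)$, with $\|w\|=1$ and $b\in\mathbb R^{2m}$. With $\gamma=(2m)^{-1/2}$, it computes
$$
f(\theta;x)=\varphi_b(\Phi(\langle w,x\rangle)),\qquad
\varphi_b(z)=z+\gamma\sum_{j=1}^m\big(R(z,b_j^+)-R(z,b_j^-)\big).
$$
Here $R(z,b)=[z-b]_+-z[1-b]_+-(1-z)[-b]_+$ is a ReLU unit with its endpoint values subtracted. Thus the *profile* $\varphi_b$ is a residual ReLU layer that fixes $0$ and $1$.

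We initialize $b_j^\pm$ at $b_j^0=(j-\frac12)/m$, so the initial profile is $\mathrm{id}$. We write $\varphi_t$ for the profile at iteration $t$. The prediction error is $\operatorname{err}(\theta)=(\mathbb E(f(\theta;x)-y)^2)^{1/2}$.

Let $B_0,\dots,B_J$ be the piecewise linear hat functions with nodes $j/J$, and let $\mu_j=\int B_j$. The discriminator is $g(\psi;y)=\sum_j\psi_jB_j(y)/\sqrt{\mu_j}$. We continue the first and last linear pieces beyond $[0,1]$ and use left derivatives at nodes. The discriminator maximizes
$$
\hat{\mathbb E}\big[\log\sigma(g(y))+\log\sigma(-g(f(\theta;x)))\big], \tag{2}
$$
and the generator minimizes
$$
\hat{\mathbb E}\big[\tfrac12(f(\theta;x)-y)^2-\lambda\, g(f(\theta;x))\big]. \tag{3}
$$
For $\lambda=1$, (3) is the augmented objective of Rout (2020) with squared loss. We use the original logistic discriminator in place of his Wasserstein critic.

Training starts from $g_{-1}=0$. Round $t=0,1,\dots$ has two parts.

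1. Starting from $g_{t-1}$, take $K$ gradient ascent steps of size $\tau$ on (2) to obtain $g_t$.
2. Take one gradient descent step of size $\eta$ on (3) with $g=g_t$. The gradient in $w$ is projected onto $w_t^\perp$, and $w$ is renormalized after the step.

## 4 Theoretical Analysis

We first isolate the mechanism in an idealized limit. We then bound sole supervision from below and adversarial regularization from above.

### 4.1 Warm-Up: Why the Gradient Does Not Vanish

Suppose $w=u$ and let $m,n\to\infty$. A gradient step then changes a profile $v$ to $v-\eta GF$, where $F(z)$ is the derivative of the loss with respect to the prediction. The parameter gradient has norm $\|(GF)'\|_2$. We call this recursion the *kernel limit*. Lemma 3 in the appendix quantifies the approximation.

Under sole supervision, $F$ is the residual $r=v-h$. If $r$ is a multiple of $\sin(\pi kz)$, the gradient norm is $\|r\|_2/(\pi k)$. So the gradient can be arbitrarily small relative to the error.

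Now let $v$ be an increasing bijection of $[0,1]$ with positive Lipschitz derivative $a=v'$. Its output density is $\rho_v=(1/a)\circ v^{-1}$. The unrestricted maximizer of the population version of (2) is $g_v^*=\log(\rho/\rho_v)$. With this discriminator the training signal is
$$
F[v]=v-h-\lambda\,(g_v^*)'\circ v.
$$

**Assumption 1.** *The link belongs to $\mathcal H_\Lambda$, and $0<\lambda\le1/\Lambda$.*

**Lemma 1.** *Let Assumption 1 hold. Put $r=v-h$, $e=a-h'$, $q=1/a-1/h'$ and $D=\int e^2/(ah')$. Then*
$$
F[v]=\lambda q'+P\quad\text{with } |P|\le2|r|,\qquad \langle r,F[v]\rangle\ge\lambda D. \tag{4}
$$
*In particular, if $a\le A$, then $\|(GF[v])'\|_2\ge\lambda e^{-\Lambda}A^{-1}\|r'\|_2$.*

*Proof.* Differentiating $g_v^*\circ v=\log a-V\circ v$ gives $(g_v^*)'\circ v=-(1/a)'-V'\circ v$. Also $(1/h')'=-V'\circ h$. The identity in (4) therefore holds with
$$
P=r+\lambda(V'\circ v-V'\circ h).
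$$
Since $\lambda|V''|\le1$, we have $|P|\le2|r|$ and $Pr\ge0$. The residual vanishes at the endpoints, so $\langle r,q'\rangle=-\langle e,q\rangle=D$. This proves (4).

For the last claim, use $\langle r,F[v]\rangle=\langle e,(GF[v])'\rangle$, the bound $D\ge e^{-\Lambda}A^{-1}\|e\|_2^2$, and Cauchy–Schwarz. $\square$

The sign of $\langle r,q'\rangle$ is a form of the displacement convexity of entropy (McCann 1997). The lemma says that the augmented gradient dominates the error at every frequency, however small the fixed weight $\lambda$ is.

### 4.2 Main Results: Iteration Complexity of Sole Supervision

A *run* of length $T$ is a sequence in which the unit vectors $w_t$ are arbitrary and
$$
b_t=b_0-\sum_{s<t}\eta_{ts}\,\nabla_b\hat{\mathbb E}\,\ell_s(f(\theta_s;x),y). \tag{5}
$$
Its *total step length* is $\max_{t\le T}\sum_s|\eta_{ts}|$. The real coefficients $\eta_{ts}$, the losses $\ell_s$ and the directions may depend on the data and on the target.

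Gradient descent has total step length $\eta T$. The heavy-ball and Nesterov methods, with momentum coefficients in $[0,1]$, have total step length $\mathcal O(\eta T^2)$.

**Assumption 2.** *The losses come from a fixed family of smooth functions on $\mathbb R\times[0,1]$. Their derivatives of each order are bounded on compact sets, uniformly over the family.*

**Theorem 1.** *Let Assumption 2 hold. Fix an integer $\beta\ge3$, an exponent $0<p<2/\beta$, and $M_0\ge1$. There is $C$ such that, for every sufficiently small $\epsilon$, some $h\in\mathcal H_1$ with $\|h-\mathrm{id}\|_{C^\beta}\le1$ has the following property.*

*Suppose $m\ge\epsilon^{-C}$ and $n\ge\epsilon^{-C}(d+\log(2/\delta))$. With probability at least $1-\delta$, every run with total step length at most $\epsilon^{-p}$ and $\max_t\|\varphi_t\|_\infty\le M_0$ satisfies*
$$
\operatorname{err}(\theta_t)>\epsilon\qquad\text{for all }t\le T.
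$$
*For the squared loss, $M_0$ may be replaced by $1/\epsilon$. For gradient descent on that loss with $\eta\le1$, no bound on $\varphi_t$ need be assumed.*

*Proof.* See Appendix A.2.

The theorem applies even if the learner is told the true direction. Because the loss may change at every step, it also covers adversarial terms whose derivatives of each order stay uniformly bounded. A discriminator can escape the lower bound only by resolving finer scales as $\epsilon$ decreases.

In the kernel limit, a classical polynomial argument (cf. Nemirovsky 1992) removes the restriction on step length. This covers exact line search and conjugate gradients.

**Theorem 2.** *There are $h\in\mathcal H_1$ and $c>0$ such that every sequence $v_t=\mathrm{id}-\sum_{s<t}\eta_{ts}G(v_s-h)$, with arbitrary real coefficients, satisfies $\|v_T-h\|_2\ge cT^{-16}$ for all $T\ge1$.*

*Proof.* See Appendix A.3.

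### 4.3 Main Results: Linear Convergence under Adversarial Regularization

**Assumption 3.** *The initial direction satisfies $\langle w_0,u\rangle\ge-1/2$.*

A uniformly random direction satisfies this with probability at least $1-e^{-d/8}$.

**Theorem 3.** *Let Assumptions 1 and 3 hold. There are positive constants $\eta,\tau,K,c,C$, depending only on $\Lambda$ and $\lambda$, with the following property. Let $T\ge1$ and*
$$
J\ge e^{CT},\qquad m\ge J^{16},\qquad n\ge J^{16}(d+\log(2/\delta)).
$$
*With probability at least $1-\delta$, simultaneously for all admissible $h,u,w_0$, alternating training on (2) and (3) satisfies*
$$
\operatorname{err}(\theta_t)\le Ce^{-ct}\qquad\text{for all }t\le T.
$$

*Proof.* See Appendices A.4–A.6.

Lemma 1 alone does not give this result. We must show that the profile keeps a slope bounded away from zero and infinity, although no constraint enforces monotonicity. We must also show that a constant number of discriminator steps per round suffices, while the direction is still being learned.

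**Corollary 1.** (Exponential separation) *Let $\lambda=1$ and $0<p<2/3$, and let Assumption 3 hold. For small $\epsilon$, there are widths $m,J=\operatorname{poly}(1/\epsilon)$ and a sample size $n=(d+\log(2/\delta))\operatorname{poly}(1/\epsilon)$ such that, with probability at least $1-\delta$, the worst-case number of gradient steps needed to reach error $\epsilon$ on $\mathcal H_1$ is as follows.*

| Training method | Gradient steps |
|---|---|
| Squared loss, gradient descent with $\eta\le1$ | at least $\epsilon^{-p}$ |
| Squared loss, heavy ball or Nesterov with $\eta\le1$ and predictions bounded by $1/\epsilon$ | $\Omega(\epsilon^{-p/2})$ |
| Squared loss with adversarial regularization, both players counted | $\mathcal O(\log(1/\epsilon))$ |

*Proof.* Apply Theorem 3 with $T=\lceil c^{-1}\log(C/\epsilon)\rceil$ and Theorem 1 with $\beta=3$, taking the larger requirements on $m$ and $n$. Both theorems are proved on the single event of Lemma 2. $\square$

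## 5 Discussion

In this model, the proposal of Rout (2020) holds in a strong form. Supervised gradients become small while the error is still large. A trained discriminator restores them, and this reduces the iteration complexity exponentially without additional data. The result extends to vector outputs when each coordinate has its own direction, link, generator and discriminator, since the coordinates then train separately.

The separation is between training objectives for a given network. It does not say that the regression problem is hard for all algorithms, and Theorem 1 does not cover coordinatewise adaptive or second-order methods. Theorem 3 uses noiseless labels, a monotone link, and localized discriminator features. Its polynomial exponents depend on $\Lambda$ and $\lambda$ and are not optimized.

Two questions remain open.

1. Can a Wasserstein critic give a comparable gain? For an increasing profile, the exact Wasserstein-1 distance to the label law is $\|v-h\|_1$. This contains no derivative, so a different mechanism would be needed.
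2. What survives for non-monotone links or general vector outputs? In those settings an infinite-dimensional family of errors leaves the output law unchanged.

## 6 Broader Impact

This work is a mathematical analysis of an existing training method. It reports no experiments and introduces no datasets or deployed systems.

# Appendix

## A Technical Proofs

Unnumbered constants $c,C$ may change from line to line. They never depend on $d,m,n,J,T,\epsilon$ or $\delta$.

Let $z_t=\Phi(\langle w_t,x\rangle)$, and let $\vartheta_t$ be the angle between $w_t$ and $u$. The expectation $\mathbb E$ is over a fresh input, with all trained quantities held fixed. Under it, $z_t$ is uniform on $[0,1]$. Given $z_t=z$, the label is distributed as
$$
Y_t(z)=h\big(\Phi(\cos\vartheta_t\,\Phi^{-1}(z)+\sin\vartheta_t\,Z)\big),\qquad Z\sim\mathcal N(0,1). \tag{6}
$$
Put $U_t(z)=\mathbb EY_t(z)$. This function is monotone and takes values in $[0,1]$.

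### A.1 Finite Samples and Finite Width

**Lemma 2.** *Let $\Delta=\sqrt{(d+\log(2/\delta))/n}\le1$. With probability at least $1-\delta$, the following hold for all unit vectors $o_1,o_2,o_3$ and all $A_1,A_2:\mathbb R\to\mathbb R$ with $\|A_i\|_{BV}\le1$. Writing $A=A_1(\langle o_1,x\rangle)A_2(\langle o_2,x\rangle)$,*
$$
|(\hat{\mathbb E}-\mathbb E)A|\le C\Delta,\qquad
|(\hat{\mathbb E}-\mathbb E)[A\langle o_3,x\rangle]|\le C\sqrt\Delta,\qquad
\hat{\mathbb E}\langle o_3,x\rangle^2\le C.
$$

*Proof.* We use two standard facts (Vershynin 2018, Chapters 7 and 8), each valid with probability at least $1-\delta/2$.

- On a class of sets of VC dimension $\mathcal O(d)$, empirical and true probabilities differ uniformly by at most $C\Delta$.
- An $n\times d$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt d+\sqrt{2\log(2/\delta)}$.

The second fact gives the third bound. Apply the first to intersections of at most three open or closed halfspaces. By the Jordan decomposition, a function of $BV$ norm one is a signed mixture, of total mass at most one, of indicators of half-lines and the constant $1$. This gives the first bound and its analogue for three factors.

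For the second bound, clip $\langle o_3,x\rangle$ at $\pm\Delta^{-1/2}$. The clipped part contributes at most $C\sqrt\Delta$. The remainder is at most $\sqrt\Delta\langle o_3,x\rangle^2$ pointwise. $\square$

We work on this event from now on. The next lemma is a lazy-training estimate (Jacot, Gabriel, and Hongler 2018; Chizat, Oyallon, and Bach 2019) that also controls slopes.

**Lemma 3.** *Consider a run (5) of length $T$ and total step length at most $S$, where $S\ge1$. Write $\ell_s'=\partial_1\ell_s(f(\theta_s;x),y)$. Suppose that, for some $L\ge1$ and all $s<T$,*
$$
|\ell_s'|\le L,\qquad \sup_{b\in[0,1]}\big|(\hat{\mathbb E}-\mathbb E)[\ell_s'\,(\mathbf 1\{z_s>b\}-z_s)]\big|\le\nu.
$$
*Define*
$$
F_s(z)=\mathbb E[\ell_s'\mid z_s=z],\qquad v_t=\mathrm{id}-\sum_{s<t}\eta_{ts}GF_s,\qquad a_t=v_t'. \tag{7}
$$
*Put $\zeta=\gamma SL$ and $\xi=S\nu+\gamma S^2L^2$, and suppose $\zeta<1/6$. Then, for $t\le T$,*
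$$
|\varphi_t'|\le CSL\ \text{ on }(0,1),\qquad
|\varphi_t'-a_t|\le C\xi\ \text{ on }(3\zeta,1-3\zeta),\qquad
\|\varphi_t-v_t\|_{BV}\le C\xi.
$$
*The first bound does not use the hypothesis involving $\nu$.*

*Proof.* By (1), the function $1-a_t$ has integral zero, is bounded by $SL$, and is $SL$-Lipschitz. Since $|\partial_bR|\le1$, every bias stays within $\zeta$ of its initial value.

If $b_j^0\in(\zeta,1-\zeta)$, both biases of pair $j$ remain in $(0,1)$, where $\partial_bR=z-\mathbf 1\{z>b\}$. Their gradients at step $s$ are therefore $\mp\gamma\big((GF_s)'(b_j^0)+\mathcal O(\nu+L\zeta)\big)$. Summing over $s$ gives
$$
b_{j,t}^\pm=b_j^0\pm\gamma(1-a_t(b_j^0))+\mathcal O(\gamma\xi). \tag{8}
$$

Let $n^\pm(z)=\#\{j:b_{j,t}^\pm<z\}$, and let a bar denote clipping to $[0,1]$. Then
$$
\varphi_t'(z)=1+\gamma\big(n^+(z)-n^-(z)\big)+\gamma\sum_j(\bar b_{j,t}^+-\bar b_{j,t}^-). \tag{9}
$$
We have $|n^+-n^-|\le2\zeta m+1$, and each summand is at most $2\zeta$ in absolute value. Since $2m\gamma^2=1$, the first bound follows.

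At most $2\zeta m+2$ pairs are not covered by (8). They contribute $\mathcal O(\xi)$ to the last term of (9). The other pairs give, up to $\mathcal O(\xi)$, a Riemann sum for $\int(1-a_t)=0$. Thus the last term is $\mathcal O(\xi)$.

Now fix $z\in(3\zeta,1-3\zeta)$. Only biases with $|b_j^0-z|\le\zeta$ can cross $z$. For these, (8) holds with $a_t(z)$ in place of $a_t(b_j^0)$. Counting grid points gives
$$
n^\pm(z)=m\big(z\mp\gamma(1-a_t(z))\big)+\mathcal O(1+m\gamma\xi).
$$
Substitution in (9) proves the second bound. The third follows by integration, because $\varphi_t(0)=v_t(0)$ and $SL\zeta\le\xi$. $\square$

### A.2 Proof of Theorem 1

We show that every iterate is close to a function too smooth to match a small ripple in the target.

**The target.** Fix an integer $k$ with $(2-p\beta)k>2\beta$. Let $I=[1/4,3/4]$, and let $\chi_0$ be a nonzero smooth function supported in the interior of $I$. Set
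$$
\chi(z)=\chi_0(z)\sin(Nz),\qquad h=\mathrm{id}+c_0N^{-\beta}\chi.
$$
For a small constant $c_0$ and all $N\ge1$, we have $h\in\mathcal H_1$ and $\|h-\mathrm{id}\|_{C^\beta}\le1$. Define $N$ by $c_1N^{-\beta}=2\epsilon$, where $c_1$ is the constant in (11) below. Put $S=\epsilon^{-p}$. Then $S=\mathcal O(N^{p\beta})=o(N^2)$.

**Applying Lemma 3.** We may take $L=C$, or $L=2/\epsilon$ for the squared loss with $M_0=1/\epsilon$. The first bound of Lemma 3 gives $\|\varphi_s\|_{BV}\le CSL$. Write
$$
\partial_1\ell_s(\varphi_s,y)=\partial_1\ell_s(\varphi_s,0)+\int_0^1\partial_2\partial_1\ell_s(\varphi_s,y')\,\mathbf 1\{y>y'\}\,dy'.
$$
Lemma 2 then permits $\nu=CSL\Delta$, so $\xi\le CS^2L^2(\Delta+\gamma)$. We choose the exponent in the requirements on $m$ and $n$ so that $S^k\xi\le\epsilon^2$.

**Smooth approximants.** We claim that for $0\le j\le k$ and every $t$ there is $\tilde\varphi_{t,j}\in C^{2j}(I)$ with
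$$
\|\varphi_t-\tilde\varphi_{t,j}\|_{L^\infty(I)}\le CS^j\xi,\qquad
\|\tilde\varphi_{t,j}\|_{C^{2j}(I)}\le M_j, \tag{10}
$$
where $M_{j+1}=CS(M_j+N^{2j-\beta})$.

For $j=0$ take $\varphi_t$ itself. Given level $j$, put
$$
\tilde F_s(z)=\mathbb E\,\partial_1\ell_s(\tilde\varphi_{s,j}(z),Y_s(z)).
$$
Then $|\tilde F_s-F_s|\le CS^j\xi$ on $I$. The $z$-derivatives of the argument of $h$ in (6) are bounded on $I$, uniformly in $Z$ and $\vartheta_s$. Hence $\|Y_s\|_{C^{2j}(I)}\le C(1+N^{2j-\beta})$.

For functions $A_1,A_2$ bounded by a constant, we have the composition estimate
$$
\|\partial_1\ell_s(A_1,A_2)\|_{C^{2j}}\le C\big(1+\|A_1\|_{C^{2j}}+\|A_2\|_{C^{2j}}\big).
$$
For $j\ge1$ it follows from the chain rule and the interpolation inequality $\|A\|_{C^i}\le C\|A\|_\infty^{1-i/(2j)}\|A\|_{C^{2j}}^{i/(2j)}$. For the squared loss it holds by linearity, without boundedness. Therefore $\|\tilde F_s\|_{C^{2j}(I)}\le C(M_j+N^{2j-\beta})$.

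Define $\tilde\varphi_{t,j+1}$ to have second derivative $\sum_s\eta_{ts}\tilde F_s$ on $I$ and to agree with $v_t$ at the endpoints of $I$. Since $v_t''=\sum_s\eta_{ts}F_s$, it lies within $CS^{j+1}\xi$ of $v_t$, and hence of $\varphi_t$. Its supremum is at most $M_0+1$, so its $C^{2j+2}$ norm is at most $M_{j+1}$. This proves (10).

Using $S\le N^2$, the recursion gives
$$
M_k\le C\big(M_0S^k+SN^{2k-2-\beta}\big)=o(N^{2k-\beta}).
$$
The last step uses $M_0=\mathcal O(N^\beta)$ and the choice of $k$.

**Testing against the ripple.** For large $N$ we have $\|\chi^{(i)}\|_2\asymp N^i$. Integration by parts gives
$$
\Big|\int h\,\chi^{(2k)}\Big|=c_0N^{-\beta}\|\chi^{(k)}\|_2^2\ge cN^{2k-\beta},\qquad
\Big|\int_I\tilde\varphi_{t,k}\,\chi^{(2k)}\Big|\le CM_k.
$$
By Cauchy–Schwarz, there is $c_1>0$, depending only on $c_0,\chi_0,k$, such that for large $N$
$$
\|h-\tilde\varphi_{t,k}\|_{L^2(I)}\ge c_1N^{-\beta}=2\epsilon. \tag{11}
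$$
The same argument applies to $\tilde\varphi_{t,k}(1-z)$. By (10), both $\varphi_t(z)$ and $\varphi_t(1-z)$ are at $L^2$ distance at least $3\epsilon/2$ from $h$.

Replacing $(w_t,\varphi_t(z))$ by $(-w_t,\varphi_t(1-z))$ does not change the predictor, so we may assume $\cos\vartheta_t\ge0$. Let $\hat\varphi_i$ and $\hat h_i$ be the orthonormal Hermite coefficients of $\varphi_t\circ\Phi$ and $h\circ\Phi$. Then
$$
\operatorname{err}(\theta_t)^2=\sum_{i\ge0}\big(\hat\varphi_i^2+\hat h_i^2-2\cos^i\vartheta_t\,\hat\varphi_i\hat h_i\big)
\ge\frac12\sum_{i\ge0}(\hat\varphi_i-\hat h_i)^2\ge\frac98\epsilon^2.
$$

**Gradient descent stays bounded.** For the squared loss,
$$
v_{t+1}-\mathrm{id}=(1-\eta G)(v_t-\mathrm{id})+\eta G(U_t-\mathrm{id}+v_t-\varphi_t).
$$
For $\eta\le1$, the operator $1-\eta G$ does not increase $\|A'\|_2$ when $A$ vanishes at the endpoints. Suppose $\|\varphi_s\|_\infty\le1/\epsilon$ for $s<t$. Lemma 3 gives $\|v_s-\varphi_s\|_\infty\le1$ for $s\le t$. Hence $\|v_t-\mathrm{id}\|_\infty\le\|a_t-1\|_2\le2\eta t$, and $\|\varphi_t\|_\infty\le2+2\epsilon^{-p}\le1/\epsilon$. Induction completes the proof. $\square$

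### A.3 Proof of Theorem 2

Take $h=\mathrm{id}+c_0\sum_{k\ge1}k^{-5}\sin(\pi kz)$, which lies in $\mathcal H_1$ for small $c_0$. By induction, $v_T-h=\Pi(G)(\mathrm{id}-h)$ for a polynomial $\Pi$ of degree at most $T$ with $\Pi(0)=1$.

Let $N=T+1$. For $1\le i\le N$, put $k_i=\lceil4N^3/i\rceil$ and $x_i=4N^3/k_i$. Then $i-\frac1{4N}\le x_i\le i$, and the eigenvalues $(\pi k_i)^{-2}$ are proportional to $x_i^2$. The Lagrange weights that recover $\Pi(0)$ from these nodes have absolute values
$$
\prod_{j\ne i}\frac{x_j^2}{|x_j^2-x_i^2|}
\le\Big(1-\frac1{4N}\Big)^{-2T}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}
\le\frac{4(N!)^2}{(N-i)!\,(N+i)!}\le4.
$$
Thus $|\Pi((\pi k_i)^{-2})|\ge1/(4N)$ for some $i$. The corresponding sine coefficient of $v_T-h$ has absolute value at least $c_0(4N^3)^{-5}/(4N)$. $\square$

### A.4 Global Stability of the Generator

**Lemma 4.** *Under Assumption 1, there are $\alpha,\eta_0\in(0,1]$, depending only on $\Lambda$ and $\lambda$, with the following properties. Let $0<\eta\le\eta_0$ and $v_0=\mathrm{id}$, and suppose that for $s<t$*
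$$
v_{s+1}=v_s-\eta G(F[v_s]+E_s),
$$
*where $E_s$ is bounded and $\|E_s\|_1\le2$.*

*(a) We have $a_s=v_s'\ge\alpha$ for $s\le t$. In particular, the recursion is well defined.*

*(b) For every $\Gamma\ge1$ there are $\kappa_1,C_1>0$, depending only on $\Lambda,\lambda,\eta,\Gamma$, as follows. If $0<\kappa\le\kappa_1$, $\sum_{s<t}\|E_s\|_1^2\le\Gamma$ and $\|E_s\|_1\le\Gamma e^{-\kappa s}$ for $s<t$, then*
$$
\|a_s-h'\|_{BV}+\|g_{v_s}^*\|_{BV}\le C_1e^{-\kappa s}\qquad\text{for }s\le t.
$$

*Proof.* We use the notation of Lemma 1 with a subscript $s$. From (1) we get $(Gq')'=-(q-\int q)$. Hence
$$
a_{s+1}=a_s+\eta\lambda\Big(q_s-\int q_s\Big)-\eta\big(G(P_s+E_s)\big)', \tag{12}
$$
and $\int a_s=1$ for all $s$.

**Lower bound on the slope.** Put $\Omega=e^\Lambda+4/\lambda$. As long as $a_s>0$, we have $|P_s|\le2$, and (12) reads
$$
a_{s+1}=a_s+\eta\lambda\Big(\frac1{a_s}-\int\frac1{a_s}+O_s\Big),\qquad|O_s|\le\Omega. \tag{13}
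$$
Let $\omega=1/(2\Omega+6)$ and $\alpha=\omega/(4+4\Omega)$. We prove by induction that
$$
\int\min(a_s,1)\ge\omega\qquad\text{and}\qquad a_s\ge\alpha. \tag{14}
$$
Both hold at $s=0$. Choose $\eta_0$ so that $\eta_0\lambda(1/\alpha+\Omega)\le\alpha\omega/4$. Then (14) implies $|a_{s+1}-a_s|\le\alpha\omega/4$.

For the first inequality at time $s+1$ there are two cases.

- Suppose $\int1/a_s\ge\Omega+2$. By (13), the slope does not increase where $a_s\ge1/2$, and elsewhere it stays below $1$. So $\int(a_s-1)_+$ does not increase. Hence $\int\min(a_s,1)=1-\int(a_s-1)_+$ does not decrease.
- Suppose $\int1/a_s<\Omega+2$. Jensen's inequality gives $\int\min(a_s,1)\ge1/\int\max(1/a_s,1)\ge2\omega$. One step lowers this integral by less than $\omega$.

For the second inequality, (14) implies that $a_s\ge\omega/2$ on a set of measure $\omega/2$. Therefore $\int1/a_s\le1+(1-\omega/2)/\alpha$. Where $1/a_s\ge(1-\omega/4)/\alpha$, the bracket in (13) is at least $\omega/(4\alpha)-1-\Omega=0$, so the slope does not decrease. At every other point $a_s\ge\alpha(1+\omega/4)$, so $a_{s+1}\ge\alpha$. This proves (a).

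**Dissipation.** By Cauchy–Schwarz and (a),
$$
\|r_s\|_\infty^2\le\|e_s\|_1^2\le D_s\int a_sh'\le e^\Lambda D_s,\qquad
\|q_s\|_2^2\le e^\Lambda D_s/\alpha.
$$
So (12) gives $\|a_{s+1}-a_s\|_2\le\eta(C\sqrt{D_s}+\|E_s\|_1)$. Also
$$
\|e_{s+1}\|_2^2=\|e_s\|_2^2-2\eta\langle r_s,F[v_s]+E_s\rangle+\|a_{s+1}-a_s\|_2^2.
$$
Apply (4) and Young's inequality. After decreasing $\eta_0$, depending only on $\Lambda$ and $\lambda$, we obtain
$$
\|e_{s+1}\|_2^2\le\|e_s\|_2^2-\eta\lambda D_s+C\eta\|E_s\|_1^2. \tag{15}
$$
Under the hypotheses of (b), summing gives $\eta\sum_{s<t}D_s\le C\Gamma$.

**Upper bound on the slope.** Where $a_s\ge2e^\Lambda$, we have $q_s\le-e^{-\Lambda}/2$. At such a point, (12) and Young's inequality give
$$
a_{s+1}-a_s\le\eta\big(-\tfrac12\lambda e^{-\Lambda}+C\sqrt{D_s}+\|E_s\|_1\big)\le C\eta\big(D_s+\|E_s\|_1^2\big).
$$
At other points $a_{s+1}\le2e^\Lambda+1$. Summing the increments shows that $a_s\le A$ for $s\le t$, where $A=C\Gamma$.

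**Linear rate.** Now $D_s\ge e^{-\Lambda}A^{-1}\|e_s\|_2^2$, so (15) becomes
$$
\|e_{s+1}\|_2^2\le(1-\eta\lambda e^{-\Lambda}/A)\|e_s\|_2^2+C\eta\|E_s\|_1^2.
$$
Differentiating (12) gives $e_{s+1}'=e_s'+\eta(\lambda q_s'+P_s+E_s)$, where
$$
q_s'=-e_s'/a_s^2+h''\big((h')^{-2}-a_s^{-2}\big).
$$
Our choice of $\eta_0$ ensures $\eta\lambda\le\alpha^2$. Therefore
$$
\|e_{s+1}'\|_1\le(1-\eta\lambda/A^2)\|e_s'\|_1+C\eta\big(\|e_s\|_2+\|E_s\|_1\big).
$$
Choose $\kappa_1$ so that both contraction factors are at most $e^{-4\kappa_1}$. Summing geometric series gives first $\|e_s\|_2\le Ce^{-\kappa s}$ and then $\|e_s'\|_1\le Ce^{-\kappa s}$. The constants here depend on $\eta$ and $\Gamma$, and are uniform over $\kappa\le\kappa_1$.

Since $\int e_s=0$, we have $\|e_s\|_{BV}\le2\|e_s'\|_1$. Finally,
$$
g_{v_s}^*\circ v_s=(\log a_s-\log h')-(V\circ v_s-V\circ h).
$$
Bounding this function and its derivative gives $\|g_{v_s}^*\|_{BV}\le C\|e_s\|_{BV}$. $\square$

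### A.5 Accuracy of the Discriminator

Set $\tau=1/(e^\Lambda+1/\alpha)$.

**Lemma 5.** *For every $M\ge1$ there are $C_M,\kappa_M>0$, and for every $K$ there is $C_{M,K}$, with the following property. Let the generator have profile $\varphi$, and let $g^0$ be a discriminator. Let $v$ be an increasing bijection of $[0,1]$ with Lipschitz derivative $a\ge\alpha$. Put $N=1+\|a'\|_{BV}+\|(g^0)'\|_{BV}$, and suppose*
$$
\|a\|_{BV}\le M,\qquad \|g^0\|_{BV}\le M,\qquad \Delta+\|\varphi-v\|_\infty\le J^{-4},\qquad J\ge C_{M,K}N.
$$
*Then the result $g^K$ of $K$ ascent steps from $g^0$ satisfies*
$$
\|g^K-g_v^*\|_{BV}\le C_Me^{-\kappa_MK}\|g^0-g_v^*\|_{BV}+C_{M,K}N/J,\qquad
\|(g^K)'\|_{BV}\le C_{M,K}N.
$$

*Proof.* Constants in this proof may depend on $M$. The densities $\rho$ and $\rho_v$ are bounded below and have bounded $BV$ norms, so $\|g_v^*\|_{BV}\le C$. Since $\rho_v'=-(a'/a^3)\circ v^{-1}$, we also have $\|\rho_v'\|_{BV}\le CN$. Define
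$$
\Psi(g)=\rho\,\sigma(-g)-\rho_v\,\sigma(g)=-(\rho+\rho_v)\big(\sigma(g)-\sigma(g_v^*)\big).
$$

**The pointwise step contracts.** In terms of $W=g-g_v^*$, the map $g\mapsto g+\tau\Psi(g)$ is
$$
\mathcal TW=W-\tau(\rho+\rho_v)\big(\sigma(g_v^*+W)-\sigma(g_v^*)\big).
$$
Suppose $\|W\|_\infty\le M+\|g_v^*\|_\infty+1$. On the relevant range, $\tau(\rho+\rho_v)\sigma'\in[c,1]$. Hence
$$
|\mathcal TW|\le(1-c)|W|,\qquad
|(\mathcal TW)'|\le(1-c)|W'|+C|W|\big(|\rho'|+|\rho_v'|\big).
$$
For a small constant $c'\le1$, the norm $\|W\|_\star=\|W\|_\infty+c'\|W'\|_1$ is equivalent to the $BV$ norm and satisfies
$$
\|\mathcal TW\|_\star\le(1-c/2)\|W\|_\star. \tag{16}
$$

**Effect of the hat functions.** Let $QA=\sum_j\mu_j^{-1}\langle A,B_j\rangle B_j$. For Lipschitz $A$ we claim
$$
\|QA-A\|_{BV}\le C\|A'\|_{BV}/J,\qquad \|(QA)'\|_{BV}\le C\|A'\|_{BV}. \tag{17}
$$
Extend $A$ to $[-1,2]$ by even reflection at $0$ and $1$. This multiplies $\|A'\|_{BV}$ by at most a constant. Then $QA$ is the linear interpolant of the convolution of $A$ with the triangular probability kernel of half-width $1/J$. In particular, $\|QA-A\|_\infty\le2\|A'\|_\infty/J$.

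The slope of $QA$ on a cell is an average of $A'$ over that cell and its two neighbors. The averaging weights for different cells are translates of each other, which gives the second bound in (17). On each cell, $|(QA)'-A'|$ is at most the variation of $A'$ over those three cells. Integrating and summing gives the first bound.

**One actual step.** Suppose $\|g\|_{BV}\le C$. An ascent step adds to the value of $g$ at node $j$ the quantity
$$
\frac\tau{\mu_j}\hat{\mathbb E}\big[\sigma(-g(y))B_j(y)-\sigma(g(\varphi(z)))B_j(\varphi(z))\big],\qquad z=\Phi(\langle w,x\rangle).
$$
Here $1/\mu_j\le2J$, and $\sigma(g)B_j$ is $CJ$-Lipschitz on $[-1/J,1+1/J]$. Replacing $\varphi$ by $v$ therefore costs $\mathcal O(J^{-2})$. By Lemma 2, replacing $\hat{\mathbb E}$ by $\mathbb E$ then costs $\mathcal O(J^{-3})$.

Thus the step adds $\tau Q\Psi(g)$ together with a linear spline whose nodal values are $\mathcal O(J^{-2})$. That spline has $BV$ norm $\mathcal O(1/J)$, and its derivative has $BV$ norm $\mathcal O(1)$. Furthermore,
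$$
\Psi(g)'=\rho'-(\rho+\rho_v)'\sigma(g)-(\rho+\rho_v)\sigma'(g)g',
$$
so $\|\Psi(g)'\|_{BV}\le C(N+\|g'\|_{BV})$. By (17), the next iterate $g^+$ satisfies
$$
\|g^+-g-\tau\Psi(g)\|_{BV}\le\frac{C(N+\|g'\|_{BV})}J,\qquad
\|(g^+)'\|_{BV}\le C(N+\|g'\|_{BV}). \tag{18}
$$

**Iteration.** Suppose the first error in (18) has been at most $1/K$ in all earlier steps. Since $\mathcal T$ does not increase the supremum, $W$ remains in the range required for (16). Then (16) bounds $\|g\|_{BV}$ by a constant depending only on $M$, so (18) applies again.

It follows that $\|(g^i)'\|_{BV}\le C^{i+1}N$ and that the next error is at most $C^{i+2}N/J$. This is at most $1/K$ when $C_{M,K}$ is large enough, which closes the induction over $i<K$. Combining (16) and (18) over the $K$ steps proves the lemma. $\square$

### A.6 Proof of Theorem 3

The generator follows (5) with $\eta_{ts}=\eta$ and $\ell_s(\hat y,y)=\frac12(\hat y-y)^2-\lambda g_s(\hat y)$. Define $v_t$ by (7), so that
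$$
v_{t+1}=v_t-\eta GF_t,\qquad F_t=\varphi_t-U_t-\lambda\,g_t'\circ\varphi_t.
$$
Put $E_t=F_t-F[v_t]$ and $N_t=1+\|a_t'\|_{BV}+\|g_{t-1}'\|_{BV}$.

**Choice of constants.** We choose them in the following order.

1. Take $\alpha,\eta_0$ from Lemma 4. Set $\eta=\min(\eta_0,e^{-\Lambda})$ and $c_*=\frac12\alpha e^{-\Lambda}\Phi'(2)^2$.

2. Choose $\kappa_2\in(0,1]$ such that, for all $\vartheta\in[0,2\pi/3]$ and $c\in[c_*,e^\Lambda]$,
$$
0\le\vartheta-\arctan(\eta c\sin\vartheta)\le e^{-2\kappa_2}\vartheta. \tag{19}
$$

3. For $0<\kappa\le\kappa_2$, put
$$
\bar E_s=\min(1,3e^\Lambda e^{-\kappa_2s})+\sqrt\kappa\,e^{-\kappa s}\le2.
$$
Since $\sum_s\kappa e^{-2\kappa s}\le2$, there is $\Gamma$, *independent of $\kappa$*, with $\sum_s\bar E_s^2\le\Gamma$ and $\bar E_s\le\Gamma e^{-\kappa s}$. Take $\kappa_1,C_1$ from Lemma 4(b), and fix $\kappa=\min(\kappa_1,\kappa_2)$.

4. Let $M=C_1+1+\sup_{h\in\mathcal H_\Lambda}\|h'\|_{BV}$. Choose $K$ with $C_Me^{-\kappa_MK}(4C_1+3)\le\alpha\sqrt\kappa/4$.

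5. Let $C_2$ be the constant in (22) below. Finally, take the constant in $J\ge e^{CT}$ large enough for the estimates that follow. Each requires only that $J$ exceed a fixed exponential in $T$.

**Induction hypothesis.** At time $t\le T$ we assume, for $s\le t$,
$$
\vartheta_s\le\tfrac{2\pi}3e^{-\kappa_2s},\qquad N_s\le C_2^s, \tag{20}
$$
and, for $s<t$,
$$
\|g_s-g_{v_s}^*\|_{BV}\le\tfrac12\alpha\sqrt\kappa\,e^{-\kappa s},\qquad
\|\varphi_s-\lambda g_s'\circ\varphi_s\|_{BV}\le J,\qquad
\|E_s\|_1\le\bar E_s. \tag{21}
$$
This holds at $t=0$ by Assumption 3.

**Step 1: the generator.** Lemma 4 gives $a_t\ge\alpha$ and, for $s\le t$,
$$
\|a_s-h'\|_{BV}+\|g_{v_s}^*\|_{BV}\le C_1e^{-\kappa s}.
$$
By (21) and Lemma 2, we may apply Lemma 3 up to time $t$ with $S=T$, $L=2J$ and $\nu=CJ\Delta$. Since $\gamma,\Delta\le J^{-8}$, we get $\zeta\le2TJ^{-7}$ and $\xi\le CT^2J^{-6}$. Thus
$$
\|\varphi_t-v_t\|_{BV}\le J^{-5},\qquad
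|\varphi_t'-a_t|\le J^{-5}\ \text{ on }(3\zeta,1-3\zeta),\qquad
|\varphi_t'|\le CTJ.
$$
These bounds and (20) already give the claimed estimate at time $t$:
$$
\operatorname{err}(\theta_t)\le\|\varphi_t-h\|_\infty+e^\Lambda\vartheta_t\le Ce^{-\kappa t}.
$$
It remains to advance the induction when $t<T$.

**Step 2: the discriminator.** Step 1 and (21) give $\|g_{t-1}\|_{BV}\le M$ and
$$
\|g_{t-1}-g_{v_t}^*\|_{BV}\le(4C_1+3)e^{-\kappa t}.
$$
These also hold at $t=0$, where $g_{-1}=0$. Since $N_t\le C_2^T$, Lemma 5 applies. The choices of $K$ and $J$ give the first bound in (21) for $s=t$. We also obtain $\|g_t'\|_{BV}\le C_{M,K}N_t\le J/2$.

**Step 3: regularity.** The profile $\varphi_t$ is increasing on $[3\zeta,1-3\zeta]$. On each of the two remaining intervals, it stays at distance less than $1/J$ from the corresponding endpoint. So $g_t'\circ\varphi_t$ is constant on each of them, and $\|g_t'\circ\varphi_t\|_{BV}\le\|g_t'\|_{BV}$.

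Since $\|\varphi_t\|_{BV}\le3$, this gives the second bound in (21). Moreover, $a_{t+1}'=a_t'+\eta F_t$ and $\|U_t\|_{BV}\le2$. Hence
$$
N_{t+1}\le N_t+5+2C_{M,K}N_t\le C_2N_t,\qquad C_2:=6+2C_{M,K}. \tag{22}
$$

**Step 4: the perturbation.** We decompose
$$
E_t=(\varphi_t-v_t)+(h-U_t)-\lambda(g_t'\circ\varphi_t-g_t'\circ v_t)-\lambda(g_t-g_{v_t}^*)'\circ v_t.
$$
The four terms have the following $L^1$ bounds.

- The first is at most $J^{-5}$.
- The second is at most $\mathbb E|h(z_t)-y|\le\min(1,e^\Lambda\vartheta_t)$.
- The third vanishes unless $v_t(z)$ lies within $J^{-5}$ of a node. That set has measure $\mathcal O(J^{-4})$, so the term is $\mathcal O(J^{-3})$.
- By a change of variable, the fourth is at most $\alpha^{-1}\|g_t-g_{v_t}^*\|_{BV}\le\frac12\sqrt\kappa\,e^{-\kappa t}$.

Their sum is at most $\bar E_t$, which is the third bound in (21).

**Step 5: the direction.** Put $X=\langle w_t,x\rangle$ and $X^*=\langle u,x\rangle$. For a unit vector $o\perp w_t$, the derivative of (3) with respect to $w$ in direction $o$ is
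$$
\hat{\mathbb E}\big[\big(\varphi_t(z_t)-\lambda g_t'(\varphi_t(z_t))-y\big)\,\varphi_t'(z_t)\,\Phi'(X)\,\langle o,x\rangle\big].
$$
Step 1 and Lemma 2 give
$$
\hat{\mathbb E}|\varphi_t'(z_t)-a_t(z_t)|^2\le J^{-10}+C(TJ)^2(\zeta+\Delta)\le J^{-4}.
$$
By Cauchy–Schwarz, replacing $\varphi_t'$ by $a_t$ costs $\mathcal O(1/J)$. By Lemma 2, replacing $\hat{\mathbb E}$ by $\mathbb E$ then costs $\mathcal O(J\sqrt\Delta)=\mathcal O(1/J)$.

Under $\mathbb E$, the variable $\langle o,x\rangle$ is independent of $X$, so only the term containing $y$ survives. Gaussian integration by parts evaluates it as $-c_t\langle o,u\rangle$, where
$$
c_t=\mathbb E\big[a_t(\Phi(X))\,\Phi'(X)\,h'(\Phi(X^*))\,\Phi'(X^*)\big]\in[c_*,e^\Lambda].
$$
The lower bound uses the event $|X|,|X^*|\le2$, which has probability at least $1/2$. The upper bound uses $\int a_t=1$.

Thus $w_{t+1}$ is the normalization of
$$
w_t+\eta c_t(u-\cos\vartheta_t\,w_t)+\mathcal O(1/J).
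$$
Without the error term, this rotates $w_t$ toward $u$ by the angle $\arctan(\eta c_t\sin\vartheta_t)$. Normalization is Lipschitz outside the unit ball, so (19) gives
$$
\vartheta_{t+1}\le e^{-2\kappa_2}\vartheta_t+C/J\le\tfrac{2\pi}3e^{-\kappa_2(t+1)}.
$$
Together with (22), this establishes (20) at time $t+1$. The induction is complete, and Step 1 gives the theorem with $c=\kappa$. $\square$
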